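# Realizability Sets of Damper-Spring-Inerter Configurations for Bounded-Degree Impedances without Poles or Zeros on the Imaginary Axis or at Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed damper-spring-inerter configuration can realize impedances of unexpectedly low degree, because poles and zeros cancel for special element values. This paper determines which realizability conditions can arise when such cancellations are allowed. Let $S$ be a set of positive-real impedances of degree at most $n$ with no pole or zero on the imaginary axis or at infinity. First, it is proved that $S$ is the set of all impedances of degree at most $n$ realizable by a single configuration if and only if $S$ is semialgebraic over the rationals and invariant under impedance and frequency scaling. Minimum functions are included. The configurations constructed are large and are not minimal realizations. Then, deciding whether a given configuration realizes some bicubic impedance of this class is shown to be complete for the existential theory of the reals, even for configurations without springs. Finally, two examples are presented.

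## 1. Introduction

Passive network synthesis seeks a network of passive elements with a prescribed impedance. The Bott-Duffin procedure [1] solves this problem without transformers for every positive-real function, and the inerter [2] carries the solution over to mechanical networks. Since a mechanical device must be simple, much recent work fixes a configuration and derives a *realizability condition*, which describes the impedances obtained as the element values vary. Kalman [3] advocated an algebraic theory of such conditions.

Realizability conditions are known for many small configurations, in both the biquadratic case [4, 5] and the bicubic case [6, 7, 8]. Less is known about them in general. Hughes, Morelli and Smith [9] treat realizability sets as semialgebraic sets and bound their dimensions. Bortner and Sullivant [10] study the polynomial equations satisfied by the coefficients of series-parallel networks. These works start from a configuration and obtain properties of its set. The converse problem, of deciding which sets come from a configuration, does not appear to have been considered.

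This problem is suggested by the classification of five-element bicubic realizations by Wang and Chen [7]. One of their 33 configurations, the bridge in [7, Fig. 11], has four energy storage elements. It realizes bicubic impedances only through a cancellation, and its condition [7, Lemma 17] has a different form from all the others. Two further bridges with the same elements realize no bicubic impedance of the class studied there [7, Appendix D]. Larger configurations leave more room for cancellations. It is therefore natural to ask what a bicubic realizability condition can look like, and how hard it is to decide whether one is satisfiable.

This paper answers both questions under the standing assumption of [7, Section 5], namely that the impedances have no pole or zero on $j\mathbb R\cup\infty$. A realizability condition must be semialgebraic over $\mathbb Q$ and independent of the units of impedance and time. Theorem 1 shows that there is no other restriction, for bicubic impedances or for any other bound on the degree. Theorem 2 shows that deciding whether a configuration realizes some bicubic impedance is as hard as deciding whether a system of polynomial equations has a real solution.

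The results are of the same kind as the universality theorems for point configurations [11, 12] and planar linkages [13]. The encoding of arithmetic by incidences, which goes back to von Staudt, is borrowed from that literature. The constraints called ties below are the nullators of circuit theory [14], and the proof of Theorem 2 views node velocities as an equilibrium drawing in the manner of Tutte [15]. A completeness result for a different realization problem, that of positive linear systems, is given in [16]. The main difficulty here is that no element value can be fixed in advance. Every constraint must be forced by the degree bound alone, and the elements that impose the constraints must not disturb the impedance being constrained.

All networks are connected two-terminal networks of dampers, springs and inerters with positive and finite element values. No levers are used. The results apply equally to transformerless RLC networks.

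## 2. Problem Formulation

A *configuration* $N$ is a connected graph with terminals $a$ and $a'$ whose edges are labeled as dampers, springs or inerters. Assigning element values gives the edges admittances $c$, $k/s$ or $bs$, respectively. Let $\delta(f)$ denote the McMillan degree of a real-rational function $f$. For $n\ge1$, define the *realizability set*
$$
\mathcal Z_n(N):=\{Z:\ \delta(Z)\le n,\ Z\text{ is the impedance of }N\text{ for some element values}\}.
$$

Let $\mathcal P$ be the set of positive-real functions with no pole or zero on $j\mathbb R\cup\infty$, and let $\mathcal P_n$ consist of its members of degree at most $n$. Both sets are closed under reciprocals. The real part of a member of $\mathcal P$ may vanish at nonzero finite frequencies, so minimum functions are included.

A subset of a Euclidean space is *semialgebraic over $\mathbb Q$* if it is defined by a finite Boolean combination of polynomial equations and inequalities with rational coefficients. A set $S$ of rational functions of degree at most $n$ is given the same name if the coefficient vectors of the pairs $(p,q)$ with $\deg p,\deg q\le n$, $q\ne0$ and $p/q\in S$ form such a set. It is *scaling-invariant* if $Z(s)\in S$ implies $\alpha Z(\beta s)\in S$ for all $\alpha,\beta>0$.

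The aims of this paper are to characterize the subsets of $\mathcal P_n$ of the form $\mathcal Z_n(N)$, and to determine the complexity of deciding whether $N$ realizes a member of $\mathcal P$ of degree three.

## 3. Notations and Preliminaries

The terminal velocities are normalized to $v_a=1$ and $v_{a'}=0$. The force balance equations have a positive definite matrix for $s>0$, so they determine a unique rational velocity $v_x(s)$ at each node $x$. The force entering at $a$ is the admittance $Y=1/Z$.

The degree is subadditive under sums and products, and is unchanged by taking reciprocals. In a network with $e$ energy storage elements, the admittance, every velocity difference, and the impedance between any two nodes have degree at most $e$. Indeed, by Kirchhoff's formulas each is a ratio of polynomials of degree at most one in every element admittance.

A *tied configuration* is a configuration together with finitely many pairs of nodes, called *ties*. Ties are not elements and carry no force. Element values are *admissible* if the two nodes of every tie have identical velocities. For a tied configuration, $\mathcal Z_n$ is defined using admissible values only.

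Let $\mathcal H$ be the set of real-rational functions with no pole in the closed right half-plane or at infinity. Given positive frequencies $\omega_1,\dots,\omega_r$, not necessarily distinct, put
$$
\Phi(s):=\prod_{i=1}^r(s^2+\omega_i^2),\tag{1}
$$
and let $\mathcal H_\Phi$ consist of the members of $\mathcal H$ whose numerators are divisible by $\Phi$.

Two classical results will be used.

- **Bott-Duffin [1].** Every nonzero positive-real function is the admittance of a network whose number of elements is bounded in terms of the degree. Hence finitely many configurations suffice for each degree.
- **Tarski-Seidenberg [17].** A set defined by a first-order formula over the reals with rational coefficients is semialgebraic over $\mathbb Q$.

## 4. Main Results

### 4.1 Basic Lemmas

The first lemma shows that a degree bound can enforce ties. Let $C_K$ be the damper-inerter ladder with admittance $Y_K$, where
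$$
Y_0=c_0,\qquad Y_i=\Big(\frac1{c_i}+\frac1{b_is+Y_{i-1}}\Big)^{-1}.
$$
Each $Y_i$ is finite at infinity, so $\delta(Y_K)=K$ for all element values.

**Lemma 1.** *For every tied configuration $N$ and every $n$, there is a configuration $N'$ without ties such that $\mathcal Z_n(N')=\mathcal Z_n(N)$.*

*Proof.* Consider a network with admittance $Y$ and $e$ energy storage elements. Let $v$ be the velocity difference of two nodes, and let $\zeta$ be the impedance between them when the terminals are joined. By Thévenin's theorem and reciprocity, connecting $C_K$ between these nodes gives the admittance
$$
Y'=Y+\frac{v^2}{\zeta+1/Y_K}.
$$
If $v\ne0$, then solving for $Y_K$ gives $K\le\delta(Y')+4e$. Thus, when $K>n+4e$, the inequality $\delta(Y')\le n$ forces $v=0$. When $v=0$, the ladder carries no force and changes neither the admittance nor any velocity.

Replace the ties by ladders one at a time, taking $K>n+4e$ with $e$ counting all energy storage elements already present. If the final admittance has degree at most $n$, remove the ladders in reverse order. No removal changes the admittance or the remaining velocities, and each shows that one tie holds. Conversely, admissible values of $N$ can be extended by arbitrary ladder values without changing the admittance. ∎

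The next ladder, $L_r$, will be used to observe velocities without dissipating energy at prescribed frequencies. It has an *input* terminal and a *reference* terminal. Each of its $r$ stages consists of a series spring followed by a shunt to the reference, the shunt being a spring and an inerter in series. The ladder ends in two dampers in series, whose common node is the *tap*.

Numbering the stages from the dampers, the admittance is $y=y_r$, where
$$
y_0=c,\qquad z_i=\Big(y_{i-1}+\frac{\kappa_is}{s^2+\nu_i^2}\Big)^{-1},\qquad y_i=\Big(\frac s{k_i}+z_i\Big)^{-1}.\tag{2}
$$
Relative to the reference, the ratio of the tap velocity to the input velocity is
$$
H=\theta\prod_{i=1}^rz_iy_i\ne0 .
$$
The parameters $c,\kappa_i,\nu_i,k_i>0$ and $\theta\in(0,1)$ can be chosen independently. The element values are called *nondegenerate* if $y\in\mathcal H$ and $\delta(y)=2r+1$.

Let $G_r$ be the parallel connection of $L_r$ and a copy of $L_r$ with springs and inerters interchanged. Thus $L_r$ has $3r$ energy storage elements and $G_r$ has $6r$.

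**Lemma 2.** *Let $\Phi$ be as in (1), with $r\ge1$.*

1. *$L_r$ has nondegenerate values with $H\in\mathcal H_\Phi$. For all values, $\Re y(j\omega)$ is a positive constant multiple of $|H(j\omega)|^2$.*
2. *Suppose that $(y,H)$ comes from nondegenerate values and $(y',H')$ from arbitrary values. If $H'/H$ is constant, then $y'/y$ is a positive constant.*
3. *$G_r$ has an admittance $g\in\mathcal P$ with $\Re g(j\omega)=|H_1(j\omega)|^2+|H_2(j\omega)|^2$ for some $H_1,H_2\in\mathcal H_\Phi$.*

*Proof.* See Appendix A. ∎

A minimum function can lose positive-realness under a uniformly small perturbation, so weighted norms are needed. Fix $Y\in\mathcal P_r$ and put $W(\omega):=\Re Y(j\omega)$. This function is positive at zero and infinity, and has at most $r$ positive zeros counted with multiplicity. List them with multiplicity, padding with ones, as $\omega_1,\dots,\omega_r$. These will be called the *frequencies of $Y$*. For $f\in\mathcal H$, define
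$$
\|f\|_0:=\sup|f|+\sup\frac{|\Im f|}{W},\qquad \|f\|_1:=\sup|f|+\sup\frac{|\Re f|}{W},
$$
where the suprema are over $s=j\omega$ with $W(\omega)>0$. Let $\mathcal A_i:=\{f\in\mathcal H:\|f\|_i<\infty\}$. In what follows, velocities lie in $\mathcal A_0$, while forces and admittances lie in $\mathcal A_1$.

**Lemma 3.** *Let $Y\in\mathcal P_r$, and form $\Phi$ from the frequencies of $Y$.*

1. *$\mathcal H_\Phi\subset\mathcal A_0\cap\mathcal A_1$. The admittances $y$ and $g$ supplied by parts 1 and 3 of Lemma 2 belong to $\mathcal A_1$.*
2. *Multiplication $\mathcal A_i\times\mathcal A_l\to\mathcal A_{i+l}$ is continuous, with indices modulo two. Inversion maps a neighborhood of any $f\in\mathcal A_i$ with $1/f\in\mathcal H$ continuously into $\mathcal A_i$.*
3. *Every function sufficiently close in $\mathcal A_1$ to a given positive multiple of $Y$ belongs to $\mathcal P$.*

*Proof.* For $f\in\mathcal H_\Phi$, the ratio $|f|/W$ is bounded by the choice of frequencies. This gives part 1.

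Expanding real and imaginary parts gives $\|ff'\|_{i+l}\le\|f\|_i\|f'\|_l$. If $f\in\mathcal A_i$ and $1/f\in\mathcal H$, then $1/f=\bar f/|f|^2$ on the axis shows that $1/f\in\mathcal A_i$. The geometric series for $(1+h)^{-1}$, with $\|h\|_0<1$, then gives part 2.

Finally, suppose that $\|f-Y\|_1<\min\{1,\inf|Y(j\omega)|\}$. Then $\Re f\ge0$ on the axis, and $f$ has no zero there or at infinity. Since $f\in\mathcal H$, it belongs to $\mathcal P$. Scaling gives part 3. ∎

**Lemma 4.** *For every $D\ge1$, there is a single configuration $U_D$ that has every member of $\mathcal P_D$ as an admittance.*

*Proof.* Choose configurations $N_1,\dots,N_J$ that together realize all admittances in $\mathcal P_{19D}$. Let $U_D$ be the parallel connection of $J$ bridges, where the $i$th bridge has four copies of $G_D$ as arms and $N_i$ as its middle branch.

Given $Y\in\mathcal P_D$, take $g$ from Lemma 2 for the frequencies of $Y$. A bridge with all four arms equal to $\varepsilon g$ is balanced and has admittance $\varepsilon g$. If one pair of opposite arms is changed to $(\varepsilon+2/\varepsilon)g$, and the middle branch has admittance $Y_L$, then the bridge has admittance
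$$
\varepsilon g+\Big(\frac\varepsilon g+\frac1{\varepsilon g+Y_L}\Big)^{-1}.
$$
One such bridge and $J-1$ balanced bridges therefore have total admittance $Y$ if
$$
Y_L=\Big(\frac1{Y-J\varepsilon g}-\frac\varepsilon g\Big)^{-1}-\varepsilon g .
$$
By Lemma 3, $Y_L\to Y$ in $\mathcal A_1$ as $\varepsilon\to0$, so $Y_L\in\mathcal P$ for small $\varepsilon$. Its degree is at most $D+3\cdot6D$. Hence some $N_i$ realizes $Y_L$, and the $i$th bridge is taken as the unbalanced one. ∎

It remains to show that ties can perform algebra. A *program* is a finite set of *registers*, one of which is a base register $o$, together with finitely many relations of the forms
$$
x-z=\rho\,(z-x'),\tag{3}
$$
$$
x-z=\rho s\,(z-x').\tag{4}
$$
A *solution* assigns a rational function, its *value*, to each register. The value of $o$ is zero, and each relation must hold for some constant $\rho>0$ of its own. Registers and their values are denoted by the same letters. Any constant multiple of a solution is a solution.

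In a network, the registers will be nodes, with values $v_x-v_o$. Each relation is implemented by a *divider*. This is a new node, tied to $z$, that is joined to $x$ by a damper $c$, and to $x'$ by a damper for (3) or an inerter for (4). Force balance at the new node shows that the tie enforces the relation. Conversely, if the relation holds, then the tie can be met with any $c>0$. The divider then transmits the force $c(x-z)$ from $x$ to $x'$.

**Lemma 5.** *A program with auxiliary registers can impose $z=x+x'$ while leaving $x$ and $x'$ unrestricted. The auxiliary values can be taken to be fixed combinations of $x$ and $x'$ with coefficients of the form $\alpha+\beta/(1+s)$.*

*Proof.* First, impose
$$
x-p=\rho s(p-x'),\qquad x'-q=\rho's(q-x).
$$
Using (3), require a register $h$ to be a strict convex combination of $x,x'$ and also of $p,q$. If $x=x'$, then all five values agree. Otherwise, there are $t,t'\in(0,1)$ with
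$$
\frac{h-x'}{x-x'}=t=\frac{t'}{1+\rho s}+\frac{(1-t')\rho's}{1+\rho's}.
$$
Evaluation at zero and infinity gives $t=t'=1-t'$, so $h=(x+x')/2$. Conversely, this midpoint satisfies the relations with $\rho=\rho'=1$. To impose $z=x+x'$, require $h$ to be the midpoint of $z$ and $o$ as well. ∎

**Lemma 6.** *Let $d\ge2$, and let $\Gamma$ be a set of tuples $(A_0,\dots,A_l)$ of real polynomials of degree at most $d$ that is semialgebraic over $\mathbb Q$. There is a program with output registers $z_0,\dots,z_l$ having the following properties.*

1. *In every solution, either all outputs are zero, or $z_i=A_i(\tau s)u(s)$ for all $i$, where $(A_i)\in\Gamma$, $\tau>0$, and $u$ is a nonzero rational function.*
2. *For every $(A_i)\in\Gamma$ and every rational $u$, there is a solution with $z_i=A_iu$ in which every value has the form $p(s)u(s)/(1+s)$, with $p$ a polynomial of degree at most $d+1$.*

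*Proof.* See Appendix B. ∎

### 4.2 Characterization of Realizability Sets

Let $S\subset\mathcal P_n$ be scaling-invariant and semialgebraic over $\mathbb Q$. A tied configuration $N_S$ with $\mathcal Z_n(N_S)=S$ will be constructed.

The idea is to observe three nodes $a,a',m$ from two registers $o_1,o_2$ through copies of $L_n$, and to let a program check the observations. The element values of these ladders are unknown. However, the velocities of $o_1$ and $o_2$ will contain terms of high degree. These terms allow the observations to determine first the velocities and then the admittance.

A *design* consists of the following data:

- a function $Y$ with $1/Y\in S$;
- nondegenerate values of $L_n$, with admittance $y$ and tap ratio $H$;
- an admittance $f$ of $G_n$;
- positive numbers $\gamma,\omega_1,\dots,\omega_n$.

With $\Phi$ as in (1), put
$$
\sigma_1:=\frac{\gamma\Phi}{(1+s)^{100n}},\qquad\sigma_2:=\frac{\gamma\Phi}{(1+s)^{200n}}.
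$$
The *nominal velocities* of the design are
$$
v_a^*=1,\quad v_{a'}^*=0,\quad v_{o_i}^*=\tfrac12+\sigma_i,\quad v_m^*=1-\frac{Y-y(1-\sigma_1-\sigma_2)}{f},\tag{5}
$$
and its seven *readings* are
$$
h_0=\sigma_2-\sigma_1,\qquad h_{x,i}=H\,(v_x^*-v_{o_i}^*),\qquad x\in\{a,a',m\},\ i=1,2.\tag{6}
$$

Let $d\ge2$, depending only on $n$, bound the sum of the degrees of the readings. Let $\Gamma$ consist of all seven-tuples of polynomials of degree at most $d$ obtained by multiplying the readings of a design by a common nonzero rational function. By the Tarski-Seidenberg theorem, $\Gamma$ is semialgebraic over $\mathbb Q$.

The tied configuration $N_S$ has terminals $a,a'$, a further node $m$, and four parts.

1. **Program.** Take the program of Lemma 6 for $\Gamma$, with base register $o_1$ and outputs $z_0,z_{x,i}$. Add a register $o_2$ and the relation $o_2-z_0=\rho(z_0-o_1)$. Using Lemma 5, add registers $z_x'=o_2+z_{x,2}$ for $x\in\{a,a',m\}$. Implement all relations by dividers.
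2. **Feed.** Connect a copy of $G_n$ between $a$ and $m$.
3. **Probes.** For each $x\in\{a,a',m\}$ and $i=1,2$, connect a copy of $L_n$ with input $x$ and reference $o_i$. Tie its tap to $z_{x,1}$ if $i=1$, and to $z_x'$ if $i=2$.
4. **Supply.** Join every register to $m$ and to $a'$ by copies of $U_D$. Join $m$ to $a'$ by one more copy.

Only the feed and two probes meet the terminal $a$. The first three parts do not depend on $D$.

**Lemma 7.** *For every $D\ge1$, one has $\mathcal Z_n(N_S)\subset S$.*

*Proof.* See Appendix C. ∎

**Lemma 8.** *For sufficiently large $D$, one has $S\subset\mathcal Z_n(N_S)$.*

*Proof.* See Appendix D. ∎

These lemmas give the characterization.

**Theorem 1.** *Let $n\ge1$, and let $S$ be a set of positive-real impedances of degree at most $n$ with no pole or zero on $j\mathbb R\cup\infty$. The following statements are equivalent.*

1. *$S=\mathcal Z_n(N)$ for some configuration $N$.*
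2. *$S=\mathcal Z_n(N)\cap\mathcal P$ for some configuration $N$.*
3. *$S$ is scaling-invariant and semialgebraic over $\mathbb Q$.*

*Proof.* Statement 1 implies Statement 2 because $S\subset\mathcal P$.

*Necessity.* Suppose that Statement 2 holds. The impedance of $N$ is a rational function of $s$ and the element values with integer coefficients, and membership of $\mathcal P_n$ is a first-order condition. Hence $S$ is semialgebraic over $\mathbb Q$. Replacing $c,k,b$ by $c/\alpha$, $k/(\alpha\beta)$, $\beta b/\alpha$ changes $Z(s)$ into $\alpha Z(\beta s)$. This proves Statement 3.

*Sufficiency.* If Statement 3 holds, then Lemmas 7 and 8 give a tied configuration with realizability set $S$. Lemma 1 removes the ties, which proves Statement 1. ∎

**Corollary 1.** *For fixed $n\ge1$, the family of sets $\mathcal Z_n(N)\cap\mathcal P$ is closed under finite unions, finite intersections, complements in $\mathcal P_n$, and the map $Z\mapsto1/Z$.*

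*Proof.* Each operation preserves Statement 3 of Theorem 1. ∎

The last closure property follows from the principle of duality when $N$ has a dual. Corollary 1 gives it without any planarity assumption.

**Remark 1.** The configuration in Theorem 1 also realizes impedances of degree greater than $n$, about which nothing is asserted. When it realizes a member of $S$, the ladders of Lemma 1 carry no force. The theorem therefore concerns realizability conditions, and gives no bound for minimal realizations.

### 4.3 Deciding Whether a Configuration Realizes a Bicubic Impedance

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP. Real solvability remains $\exists\mathbb R$-complete for systems of equations of the forms
$$
t=1,\qquad t+t'=t'',\qquad tt'=t'';\tag{7}
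$$
see [12, 18]. The same holds with all unknowns positive. To see this, write each real unknown as a difference of two positive ones, move the negative terms across, and introduce unknowns for the intermediate sums and products.

The ladders of Lemma 1 grow exponentially with the number of ties, so they do not give a polynomial reduction. The following lemma permits ladders of constant size when there are no springs.

**Lemma 9.** *In a damper-inerter network with admittance $Y$, the node velocities span a real vector space of dimension at most $\delta(Y)+1$.*

*Proof.* The velocities of the internal nodes and the admittance satisfy equations of the form
$$
(C+sB)v=c+sb,\qquad Y=c_0+sb_0-(c+sb)^Tv .
$$
Here $C$ and $B$ are positive semidefinite and $C+B$ is positive definite. After a real congruence, both are diagonal. The coordinates of $v$ are then $(c_i+sb_i)/(C_i+sB_i)$.

If $B_i=0$, then $b_i=0$ because the full inertance matrix is positive semidefinite, so the coordinate is constant. A nonconstant coordinate therefore has a pole at $\lambda_i=-C_i/B_i$. It contributes the strictly negative residue $-(c_i+\lambda_ib_i)^2/B_i$ to $Y$, and such residues cannot cancel. Hence every velocity is a linear combination of $1$ and the functions $1/(s-\lambda)$, where $\lambda$ ranges over the finite poles of $Y$. ∎

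**Lemma 10.** *From a system of equations (7), one can construct in polynomial time a tied configuration of dampers and one inerter that has admissible values if and only if the system has a positive solution. Its admittance always belongs to $\mathcal P$ and has degree one.*

*Proof.* See Appendix E. ∎

**Theorem 2.** *It is $\exists\mathbb R$-complete to decide whether a given configuration realizes some impedance of degree three with no pole or zero on $j\mathbb R\cup\infty$. This remains true for configurations containing only dampers and inerters.*

*Proof.* *Membership.* Take as unknowns the element values and the coefficients of two cubics $p,q$. Require all of these to be positive, $p$ and $q$ to satisfy the strict Hurwitz inequality, and their resultant to be nonzero. If there are $e$ energy storage elements, then $\delta(Y-q/p)\le e+3$. It thus suffices to impose $Yp=q$ at $s=1,\dots,e+4$. This is done using the force balance equations, with the velocities at these points as further unknowns.

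*Hardness.* In the configuration of Lemma 10, replace every tie by $C_4$. Connect across the terminals two further branches, each a damper in series with an inerter.

For admissible values, the ladders carry no force. Choosing the two further branches to have new and distinct poles then gives an admittance of degree three in $\mathcal P$.

Conversely, suppose that the admittance has degree three. If the velocity difference across a copy of $C_4$ were nonzero, then it and the differences across the four inerters of that copy would have five distinct orders at infinity. They would be linearly independent, contrary to Lemma 9. Hence every ladder has zero velocity difference and carries no force. Removing the ladders and the two further branches leaves admissible values. ∎

## 5. Examples

**Example 1.** Let $S_5$ be the set of bicubic impedances in $\mathcal P$ that are realizable with five elements. It is described in [7] using 33 configurations. By Theorem 1, there is a single configuration $N$ with $\mathcal Z_3(N)=S_5$. There is also a configuration whose impedances of degree at most three are exactly the bicubic members of $\mathcal P$ that *cannot* be realized with five elements. A third configuration gives exactly the bicubic minimum functions.

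**Example 2.** Let
$$
Z_\rho(s)=\Big(\frac{s+1}{s+\rho}\Big)^3,\qquad1<\rho\le3 .
$$
The largest absolute phase of $Z_\rho(j\omega)$ is $3\arcsin\frac{\rho-1}{\rho+1}\le\frac\pi2$, so $Z_\rho\in\mathcal P_3$. Let $T\subset(1,3]$ be any finite union of algebraic points and intervals with algebraic endpoints. Theorem 1 gives a configuration with
$$
\mathcal Z_3(N)=\{\alpha Z_\rho(\beta s):\ \alpha,\beta>0,\ \rho\in T\}.
$$
Since $Z(\infty)/Z(0)=\rho^3$, a bicubic realizability set can have any finite number of connected components.

Now let $T$ consist of the real root $\rho\approx1.167$ of $\rho^5-\rho-1$, a polynomial that is not solvable by radicals. The ratio $Z(\infty)/Z(0)$ lies in the field generated by the element values. Thus the resulting configuration realizes bicubic impedances, but never with all element values expressible by radicals over $\mathbb Q$.

## 6. Conclusion

For impedances of bounded degree with no pole or zero on $j\mathbb R\cup\infty$, the realizability sets of single configurations have been shown to be exactly the scaling-invariant sets of such positive-real functions that are semialgebraic over $\mathbb Q$. Deciding whether a configuration realizes a bicubic impedance of this class has been shown to be $\exists\mathbb R$-complete. Any further structure in realizability conditions must therefore come from restrictions on the networks, such as minimality or a series-parallel form. The characterization under such restrictions, and its extension to impedances with poles or zeros on $j\mathbb R\cup\infty$, are not settled here.

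## Appendix A. Proof of Lemma 2

All dissipation takes place in the terminating dampers, so $\Re y(j\omega)=c\theta^{-2}|H(j\omega)|^2$. By (2), $\delta(y_1)=3$. For $i\ge2$, one has $y_{i-1}(\infty)=0$, so $z_i$ already has a pole at infinity. Hence
$$
\delta(y_i)=\delta(z_i)\le\delta(y_{i-1})+2,
$$
with equality if $y_{i-1}$ has no pole at $\pm j\nu_i$. In particular, $\delta(y)\le2r+1$ for all element values.

*Part 1.* Take $\nu_i=\omega_i$. Assume inductively that $y_{i-1}$ has no pole or zero at a finite point of the axis. Its real part vanishes at only finitely many such points. The function $1/z_i$ can vanish on the axis only at these points, and at each of them for at most one value of $\kappa_i$. Choose $\kappa_i$ different from these values.

The real part of $z_i$ also has finitely many zeros on the axis, and $z_i(0)=1/c$. Thus $k_i$ can be chosen so that $s/k_i+z_i$ has no zero on the axis. This completes the induction and gives nondegenerate values. Each factor $z_iy_i=1-sy_i/k_i$ belongs to $\mathcal H$ and vanishes at $\pm j\omega_i$, so $H\in\mathcal H_\Phi$.

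*Part 2.* For some $\lambda>0$, the function $y'-\lambda y$ has zero real part on the axis and is therefore odd. It is analytic in the open right half-plane, so all its poles lie on $j\mathbb R\cup\infty$. The $2r+1$ poles of $y$ lie in the open left half-plane and are consequently poles of $y'$, with the same multiplicities. Since $\delta(y')\le2r+1$, there are no others. Hence $y'-\lambda y$ is an odd constant, which is zero.

*Part 3.* Take $y$ from part 1, and take $\tilde y$ from part 1 for the frequencies $1/\omega_i$. For $\kappa>0$, the function $g(s)=y(s)+\kappa\tilde y(1/s)$ is an admittance of $G_r$. It belongs to $\mathcal H$, is positive at zero and infinity, and has a real part of the required form. It can vanish on the axis only at the finitely many finite points where $\Re y=0$. Since $y\ne0$ there, all but finitely many $\kappa$ give $g\in\mathcal P$. ∎

## Appendix B. Proof of Lemma 6

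Write $x'\sim x$ if $x'$ is a positive constant multiple of $x$. Applying (3) or (4) to the triple $(x+x',x,o)$ imposes $x'\sim x$ or $x'\sim sx$, respectively. Sums are available by Lemma 5.

*Powers of $s$.* Introduce registers $u_0,\dots,u_d$ with
$$
u_{k+1}\sim su_k\quad(0\le k<d),\qquad u_{k+1}+u_{k+2}\sim s(u_k+u_{k+1})\quad(0\le k<d-1).
$$
Suppose that $u:=u_0\ne0$. The first relations make the $u_k$ linearly independent over $\mathbb R$. The second relations then force all the constants in the first to be equal. Thus $u_k=(\tau s)^ku$ for some $\tau>0$.

*Positive numbers.* Represent an unknown $t>0$ by registers $[t]_0,\dots,[t]_d$ with
$$
[t]_k\sim u_k,\qquad\sum_k[t]_k\sim\sum_ku_k .
$$
By independence, these relations hold exactly when $[t]_k=tu_k$ for a single $t>0$. The three equations in (7) are then equivalent to
$$
[t]_0=u_0,\qquad[t]_0+[t']_0=[t'']_0,\qquad[t'']_0+[t']_1\sim[t]_0+u_1 .
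$$
In the last relation, comparison of the coefficients of $u_1$ shows that the constant is $t'$. The coefficients of $u_0$ then give $t''=tt'$.

*The set $\Gamma$.* A set that is semialgebraic over $\mathbb Q$ is a projection of the zero set of an integer polynomial. Indeed, it is a finite union of finite intersections of sets $\{P=0\}$ and $\{P>0\}$. The condition $P>0$ can be written as $\xi^2P=1$ with a new unknown $\xi$, intersections can be expressed by sums of squares, and unions by products.

Write each real unknown as a difference of two positive unknowns. Move the negative terms across, add one to each side, and break the equation into steps of the form (7). This gives a system (7) such that $\Gamma$ consists precisely of the tuples
$$
A_i(s)=\sum_k(t_{ik}^+-t_{ik}^-)s^k
$$
arising from its positive solutions. Impose this system as above, and define the outputs by
$$
z_i+\sum_k[t_{ik}^-]_k=\sum_k[t_{ik}^+]_k .
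$$

If $u_0=0$, then all $u_k$, all $[t]_k$, and all outputs vanish. Otherwise, $z_i=A_i(\tau s)u$ with $(A_i)\in\Gamma$. This proves part 1.

For part 2, take $u_k=s^ku$ and a positive solution of the system corresponding to $(A_i)$. Apart from the auxiliary registers of Lemma 5, every value is $u$ times a polynomial of degree at most $d$. The auxiliary values have the stated form by that lemma. ∎

## Appendix C. Proof of Lemma 7

The following independence property holds for every design:
$$
q_0+q_1\sigma_1+q_2\sigma_2=0,\quad\delta(q_i)\le30n\quad\Longrightarrow\quad q_0=q_1=q_2=0.\tag{8}
$$
Indeed, the orders at $s=-1$ of the three terms, when nonzero, lie in the disjoint intervals $[-30n,30n]$, $[-130n,-70n]$ and $[-230n,-170n]$.

Consider admissible values of $N_S$ whose admittance $Y'$ has degree at most $n$. Let $f'$ be the admittance of the feed. Let $y_{x,i}$ and $H_{x,i}$ be the admittance and tap ratio of the probe from $x$ to $o_i$.

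*Step 1: the readings.* The register values solve the program. If all outputs were zero, the ties of the probes from $a$ and $a'$ to $o_1$ would give $v_a=v_{o_1}=v_{a'}$, which is impossible. Hence the second alternative in part 1 of Lemma 6 holds.

Frequency scaling preserves admissibility, and $S$ is scaling-invariant. It may therefore be assumed that $\tau=1$. The outputs are then the readings of some design multiplied by a rational function $\psi\ne0$. The relation for $o_2$ and the ties of the probes give a constant $\kappa>0$ with
$$
v_{o_2}-v_{o_1}=\kappa\psi\,(v_{o_2}^*-v_{o_1}^*),\qquad H_{x,i}(v_x-v_{o_i})=\psi H\,(v_x^*-v_{o_i}^*).\tag{9}
$$

*Step 2: the velocities.* Fix $x\in\{a,a',m\}$ and put $\xi_i:=H/H_{x,i}-\kappa$. Eliminating the actual velocities from (9) gives
$$
\xi_1(v_x^*-v_{o_1}^*)=\xi_2(v_x^*-v_{o_2}^*).\tag{10}
$$
By (5), one can write $v_x^*=\frac12+\alpha-\beta(\sigma_1+\sigma_2)$. At the terminals, $\alpha=\pm\frac12$ and $\beta=0$. At $m$, $\alpha=\frac12-(Y-y)/f$ and $\beta=y/f$. Equation (10) becomes
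$$
(\xi_1-\xi_2)\alpha+\big(\beta\xi_2-(\beta+1)\xi_1\big)\sigma_1+\big((\beta+1)\xi_2-\beta\xi_1\big)\sigma_2=0 .
$$
Since $\delta(\xi_i)\le6n$, $\delta(\alpha)\le10n$ and $\delta(\beta)\le9n$, property (8) applies. The coefficients of $\sigma_1$ and $\sigma_2$ give a homogeneous linear system for $\xi_1,\xi_2$ with determinant $-(2\beta+1)$. This is nonzero, because $\beta(s)\ge0$ for $s>0$. Therefore,
$$
H_{x,i}=H/\kappa,\qquad v_x-v_{o_i}=\kappa\psi\,(v_x^*-v_{o_i}^*).\tag{11}
$$
Subtracting the cases $x=a$ and $x=a'$ gives $\kappa\psi=1$. Hence $o_1$, $o_2$ and $m$ have their nominal velocities.

*Step 3: the admittance.* Put $\chi:=f'/f$. The force at $a$ is
$$
\begin{aligned}
Y'&=f'(1-v_m^*)+y_{a,1}(1-v_{o_1}^*)+y_{a,2}(1-v_{o_2}^*)\\
&=\chi(Y-y)+\tfrac12(y_{a,1}+y_{a,2})+(\chi y-y_{a,1})\sigma_1+(\chi y-y_{a,2})\sigma_2 .
\end{aligned}
$$
After $Y'$ is moved to the right, the coefficients of $1,\sigma_1,\sigma_2$ have degrees at most $23n$, $18n$ and $18n$. By (8),
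$$
y_{a,1}=y_{a,2}=\chi y,\qquad Y'=\chi Y .
$$
By (11) and part 2 of Lemma 2, $\chi=y_{a,1}/y$ is a positive constant. Since $1/Y\in S$, it follows that $1/Y'\in S$. ∎

## Appendix D. Proof of Lemma 8

Let $1/Y\in S$. Form $\Phi$ and the spaces $\mathcal A_i$ from $Y$, with $r=n$. Let $y^\circ$, $H$ and $g$ be the functions supplied by parts 1 and 3 of Lemma 2. For $\eta,\gamma>0$, consider the design with the frequencies of $Y$ and with
$$
y=\eta y^\circ,\qquad f=g/\eta .
$$
Scaling all element values of a probe leaves $H$ unchanged. Velocities will first be prescribed at all registers, and the supply will then be chosen to maintain them.

*Step 1: the velocities.* By (5) and Lemma 3, as $\eta,\gamma\to0$,
$$
v_m^*\to1\ \text{ and }\ v_{o_i}^*\to\tfrac12\ \text{ in }\mathcal A_0,\qquad y\,(v_x^*-v_{o_i}^*)\to0\ \text{ in }\mathcal A_1 .\tag{12}
$$

All seven readings belong to $\mathcal H_\Phi$. Multiply the product of their denominators by a power of $1+s$ to obtain a strictly Hurwitz polynomial $\Delta$ of degree $d+2n$. Each reading then has the form $A\Phi/\Delta$ with $\deg A\le d$, and these seven polynomials $A$ form a member of $\Gamma$.

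Apply part 2 of Lemma 6 with $u=\Phi/\Delta$, and multiply the solution by $\varepsilon\in(0,1)$. Its outputs are $\varepsilon$ times the readings. All its values belong to $\mathcal H_\Phi$, and for fixed $\eta,\gamma$ they tend to zero in $\mathcal A_0$ with $\varepsilon$.

Give $o_2$ the value $\sigma_2-\sigma_1$, so that its relation holds with $\rho=(1-\varepsilon)/\varepsilon$. Complete the three additions defining $z_x'$ as in Lemma 5. The new values are fixed combinations of $\sigma_2-\sigma_1$ and $\varepsilon h_{x,2}$ with coefficients in $\mathcal H$. They belong to $\mathcal H_\Phi$ and are small in $\mathcal A_0$ when first $\gamma$ and then $\varepsilon$ are small.

For each register $x$, let $v_x^*$ be $v_{o_1}^*$ plus its value. Give every probe the admittance $y$ and the tap ratio $\varepsilon H$, which is possible by reducing $\theta$. Choose the dividers according to the solution. All ties now hold at the prescribed velocities.

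Let $\ell_x$ be the net force leaving $x$ through probes and dividers, where $x$ is a register or $m$. The divider forces belong to $\mathcal H_\Phi$, and can be made arbitrarily small in $\mathcal A_1$ by scaling the dividers. Choose $\eta,\gamma$ first, then $\varepsilon$, and then the scale of the dividers. Together with (12), this makes
$$
\|v_m^*-1\|_0,\qquad\|\ell_m\|_1,\qquad\|v_x^*-\tfrac12\|_0,\qquad\|\ell_x\|_1\tag{13}
$$
as small as desired, simultaneously for all registers $x$.

*Step 2: the supply.* Let $R$ be the number of registers. Prescribe the admittances from a register $x$ to $m$ and to $a'$ as
$$
Y_x^+=\frac{Yv_x^*/R+\ell_x}{v_m^*},\qquad Y_x^-=\frac{Y(v_m^*-v_x^*)/R-\ell_x}{v_m^*},
$$
and the admittance from $m$ to $a'$ as
$$
Y_m=\frac{Y-y(1-\sigma_1-\sigma_2)-\ell_m-\sum_xY_x^+(v_m^*-v_x^*)}{v_m^*}.
$$
As $\eta$, $\gamma$ and the quantities in (13) tend to zero, Lemma 3 gives $Y_x^\pm\to Y/(2R)$ and $Y_m\to3Y/4$ in $\mathcal A_1$. Hence the parameters can be chosen so that all these functions belong to $\mathcal P$.

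Their degrees are bounded in terms of $n$ and the program alone, independently of $Y$ and the small parameters. Let $D$ be at least this bound. By Lemma 4, the copies of $U_D$ realize them.

Direct substitution gives
$$
Y_x^+(v_m^*-v_x^*)-Y_x^-v_x^*=\ell_x,
$$
which is force balance at the register $x$. By (5), the feed delivers the force $Y-y(1-\sigma_1-\sigma_2)$ to $m$, so the definition of $Y_m$ is force balance at $m$. By uniqueness, the prescribed velocities are the actual ones, and the element values are admissible. The two probes at $a$ draw the force $y(1-\sigma_1-\sigma_2)$. The total force at $a$ is therefore $Y$. ∎

## Appendix E. Proof of Lemma 10

Take three *corners* $a,m,a'$. Join $m$ to $a$ by a damper and to $a'$ by an inerter. Join each register to all three corners by dampers. Only damper dividers will be used. Their ends may be registers or corners, and their middle nodes are tied to registers.

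Since $v_m(0)>0$ and $v_m(\infty)=0$, the velocity $v_m$ is nonconstant. There is one inerter, so Lemma 9 shows that $\delta(Y)=1$. There is a damper path between the terminals, and only dampers meet $a$. Hence $Y$ is positive and finite at zero and infinity, and $Y\in\mathcal P$.

The three corner velocities are affinely independent. Solving the damper equations writes each register velocity uniquely as
$$
\lambda_1v_a+\lambda_2v_m+\lambda_3v_{a'},\qquad\lambda_i>0,\quad\lambda_1+\lambda_2+\lambda_3=1 .
$$
Thus the registers are points of an open triangle, and a tied divider requires one point to be a strict convex combination of two others. Conversely, every placement of the registers in the open triangle that meets these requirements comes from admissible values. Indeed, the vectors from an interior point to the three corners positively span the plane. The three dampers at a register can therefore balance any load from the dividers.

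Use the coordinates $(\lambda_1/\lambda_3,\lambda_2/\lambda_3)$. They map the open triangle onto the positive quadrant and preserve segments. Lines through the corners become horizontal lines, vertical lines, and rays from the origin. Two registers can be required to lie on a common line of any one of these kinds, by placing a third register strictly between the relevant corner and each of them.

Choose a register $E$ and scale the axes so that $E=(1,1)$. Represent $t>0$ by a register at $(t,t)$ on the ray through $E$, with $E$ representing $1$. Horizontal and vertical lines then define a register at $(t,t')$ for any two represented numbers. Three constructions are now available.

1. The points $(1,t)$ and $(t',t'')$ lie on a common ray exactly when $t''=tt'$.
2. A point lying between $(t,t)$ and $(t',t')$, and also between $(t,t')$ and $(t',t)$, represents the mean $\mu(t,t')=(t+t')/2$. This includes the case $t=t'$.
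3. A point strictly between the origin and $E$ represents some $h\in(0,1)$. The equation $h=\mu(h^2,\mu(1,h))$ is equivalent to $(h-1)(2h-1)=0$, so it forces $h=1/2$.

The equation $t+t'=t''$ can now be written as $\mu(t,t')=ht''$. Each equation in (7) is therefore imposed by a bounded number of registers and dividers, and a placement exists exactly when the system has a positive solution. ∎
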